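# The BPX norm equivalence from $H^{-1}$ to $H^1$ for red-green refinement in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aksoylu and Holst proved that the Bramble–Pasciak–Xu (BPX) multilevel norm is equivalent to the $H^1$-norm on the linear finite element spaces generated by the local 3D red-green refinement of Bornemann, Erdmann and Kornhuber (BEK). In this article, we extend the equivalence to all Sobolev indices $-1\le s\le 1$ and, after adding the best approximation error, to all functions in the Sobolev space. In particular, the $L_2$-projection is stable on the whole of $H^1_0$. The results hold for linear elements with zero boundary values on shape regular BEK hierarchies over a Lipschitz polyhedron. The initial mesh is arbitrary, and the constants depend on it but not on the number of levels or on where refinement takes place. We also show that the optimal grading constant of BEK refinement is $4$, which is too large for the known stability criteria for linear elements.

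## 1. Introduction

In this article, we study the range of validity of the BPX norm equivalence [8] under local refinement in three dimensions. Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz polyhedron with a conforming tetrahedral mesh $\mathcal T_0$. Let $\mathcal T_1,\dots,\mathcal T_J$ be generated by the BEK red-green procedure [4]; see also [3]. The continuous piecewise linear functions with zero boundary values form spaces
$$\mathcal S_0\subset\mathcal S_1\subset\dots\subset\mathcal S_J\subset H_0^1(\Omega).$$
We write $Q_j$ for the $L_2$-projection onto $\mathcal S_j$ and set $Q_{-1}=0$. Building on Dahmen and Kunoth [13], Aksoylu and Holst [1] proved that
$$\sum_{j=0}^J4^{j}\|(Q_j-Q_{j-1})u\|_{L_2}^2\eqsim\|u\|_{H^1}^2,\qquad u\in\mathcal S_J. \tag{1.1}$$
They deduced that the $Q_j$ are $H^1$-stable on $\mathcal S_J$, and pointed out that this conclusion is confined to finite element functions. A density argument cannot remove the restriction, because a region which drops out of the refinement is never refined again. The same restriction prevents the passage from (1.1) to negative norms by duality.

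Multilevel splittings of positive order are well understood on locally refined meshes; see [5, 13], and [11] for bisection. For negative order, quasiuniform hierarchies are treated in [7]. Führer [17] handles piecewise constants on locally refined meshes for $-1<s<0$, with specially constructed local operators in place of the $Q_j$.

Stability of the $L_2$-projection on all of $H^1$ has been proved under mesh conditions by Crouzeix–Thomée [12], Bramble–Pasciak–Steinbach [6], Carstensen [9] and Bank–Yserentant [2]. Two-dimensional refinement rules are analyzed in [14, 18]. The closest results in three dimensions are those of Diening, Storn and Tscherpel. For linear elements they require a mesh grading smaller than $(3+\sqrt5)/2\approx2.618$ [15], and they show that bisection of a suitable initial mesh has grading $2$ [16]. According to the account in [14], bisection is the only 3D procedure for which a grading estimate is available. We know of no stability result on all of $H_0^1$ for BEK meshes without an additional mesh condition.

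We prove one main result and one complementary result. The main result, Theorem 2.1, extends (1.1) to $-1\le s\le1$ and to functions outside $\mathcal S_J$. It includes the stability of $Q_J$ on $H_0^1(\Omega)$. It also shows that the local BPX operator evaluates the $H^{-1}$-norm of a finite element function, up to constants, at linear cost. The complementary result, Theorem 7.1, says that BEK meshes have grading $4$ and in general no smaller one. Hence the main result cannot be obtained by verifying the criterion of [15].

As in [6, 9], we test the mass matrix with a nodally weighted function. Those papers require each weighted element matrix to be positive definite, which cannot be arranged on general BEK meshes. We allow indefinite elements and compensate for them with coarser green neighbors. The compensation takes place inside a single ancestor, so volume ratios and edge valences in $\mathcal T_0$ do not enter it. Our weights are defined through generations of edges, a device used for bisection in [16].

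***Outline of the paper.*** The main theorem is stated in §2. In §3, we describe the BEK procedure and construct the weights. Positivity of the weighted mass matrix is proved in §4, and $H^1$-stability in §5. The norm equivalence follows in §6. We determine the grading in §7 and conclude in §8.

## 2. Preliminaries and the main norm equivalence

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L_2(\Omega)$. Let $\mathcal H^0=L_2(\Omega)$ and $\mathcal H^1=H_0^1(\Omega)$. For $0<s<1$, let $\mathcal H^s=(\mathcal H^0,\mathcal H^1)_{s,2}$ be the real interpolation space. The dual of $\mathcal H^s$ is $\mathcal H^{-s}$, and $\|\cdot\|_s$ is the norm of $\mathcal H^s$. The projections extend to $\mathcal H^{-1}$ through $(Q_ju,v)=\langle u,v\rangle$ for $v\in\mathcal S_j$. We set
$$|u|_{s,J}^2=\sum_{j=0}^J4^{js}\|(Q_j-Q_{j-1})u\|^2 .$$
The constants in $\lesssim$ and $\eqsim$ depend only on $\mathcal T_0$, on $s$, and on the shape regularity bound in Assumption 3.4.

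**Theorem 2.1.** *Let $\mathcal T_0,\dots,\mathcal T_J$ satisfy the BEK rules in Assumptions 3.1–3.4, and let $-1\le s\le1$. Then*
$$\|u\|_s^2\eqsim\sum_{j=0}^J4^{js}\|(Q_j-Q_{j-1})u\|^2+\inf_{v\in\mathcal S_J}\|u-v\|_s^2,\qquad u\in\mathcal H^s. \tag{2.1}$$
*Moreover, $\|Q_Ju\|_s\lesssim\|u\|_s$ for all $u\in\mathcal H^s$.*

The case $s=1$, $u\in\mathcal S_J$ is (1.1). The proof is completed in §6.

**Remark 2.2.** Stability on all of $H_0^1$ is necessary for the case $s=-1$, even if that case is restricted to $\mathcal S_J$. Indeed, let $u\in H_0^1$ and $f=\sum_j4^j(Q_j-Q_{j-1})u$. The bound $\|f\|_{-1}\lesssim|f|_{-1,J}$ gives
$$|u|_{1,J}^2=(f,u)\lesssim|f|_{-1,J}\|u\|_1=|u|_{1,J}\|u\|_1 ,$$
and (1.1) then yields $\|Q_Ju\|_1\lesssim\|u\|_1$.

## 3. The BEK refinement procedure

We use the rules of [1, §3], with the refinement patterns written out.

**Assumption 3.1. Nestedness and conformity.** Each $\mathcal T_j$ is conforming, and $\mathcal T_{j+1}$ is obtained by bisecting a set $\mathcal E_j$ of its edges. Tetrahedra without an edge in $\mathcal E_j$ are kept. Every other tetrahedron is divided into sons whose vertices are its corners and the midpoints of its edges in $\mathcal E_j$.

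**Assumption 3.2. Patterns.** A tetrahedron with six edges in $\mathcal E_j$ is *red*. It is divided into four corner sons and four octahedral sons, all of equal volume. The octahedral sons share a diagonal of the inner octahedron. Any other refined tetrahedron is *green*. It has in $\mathcal E_j$ either at most two edges or the three edges of one face. In the latter case the face is quadrisected into congruent triangles, which are joined to the opposite corner.

The tetrahedra of $\mathcal T_0$ are *regular* of level $L=0$. The sons of a red tetrahedron of level $j$ are regular of level $j+1$. The sons of a green tetrahedron are *irregular*.

**Assumption 3.3. Levels.** Only regular tetrahedra of level $j$ have edges in $\mathcal E_j$.

**Assumption 3.4. Nondegeneracy.** The meshes $\mathcal T_j$ are uniformly shape regular.

No further condition is placed on the choice of diagonals. By Assumption 3.3, an edge of an irregular tetrahedron is never bisected, and an edge of a regular tetrahedron of level $j$ can be bisected only at step $j$.

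The tetrahedra of $\mathcal T_J$ are called *elements*. A regular tetrahedron of the hierarchy which is not red is called a *cell*. The cells partition $\Omega$, and each is an element or a union of irregular elements. The *nodes* of a cell are the vertices of its elements. Define $h=2^{-L(\tau)}$ on each cell $\tau$. By Assumption 3.4, $h$ is equivalent to the element diameter, and its values on touching elements are comparable.

Let $z$ be a corner of a regular tetrahedron $\sigma$. Passing repeatedly to the corner son at $z$, we reach the unique cell in $\sigma$ that contains $z$. We denote it by $\sigma_z$.

A vertex is *initial* if it is a vertex of $\mathcal T_0$. Any other vertex $z$ is born at some level $b\ge1$ as the midpoint of an edge $[e^-,e^+]\in\mathcal E_{b-1}$. Its *parents* are the tetrahedra of $\mathcal T_{b-1}$ containing that edge. Every cell containing $z$ lies in a parent. We call $z$ *green* if at least one parent is green. In that case the two halves of $[e^-,e^+]$ are never bisected.

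**Lemma 3.5.** *Let $\sigma,\sigma'$ be regular tetrahedra of equal level with a common face, and let $z$ be a corner of that face. Suppose that $L(\sigma_z)>L(\sigma'_z)$. Then $L(\sigma_z)=L(\sigma'_z)+1$, and $\sigma'_z$ shares a quadrisected face with the father of $\sigma_z$. The part of this face at $z$ is a face $[z,y_1,y_2]$ of $\sigma_z$ without bisected edges, and $y_1,y_2$ are green vertices born at level $L(\sigma_z)$.*

*Proof.* The ancestor of $\sigma_z$ of level $L(\sigma'_z)$ is red and shares a face with $\sigma'_z$. Hence this face is quadrisected and $\sigma'_z$ is green. The triangle $[z,y_1,y_2]$ belongs to an irregular son of $\sigma_z'$, so its edges are never bisected. The corner son at $z$ of the red ancestor is therefore not red, and it equals $\sigma_z$. ∎

### 3.1. Generations around a vertex

Fix a noninitial vertex $z$, born at level $b$ on $[e^-,e^+]$. For an edge $[z,y]$ of $\mathcal T_b$, put $g(y)=b+k$ if the edge of $\mathcal T_J$ that starts at $z$ along $[z,y]$ has length $2^{-k}|z-y|$. By Assumption 3.2, at most two of the three edges at a corner of a cell are bisected. Consequently, for a regular tetrahedron $\sigma=[z,y_1,y_2,y_3]$ of level $b$,
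$$L(\sigma_z)=\min_i g(y_i),\qquad |g(y_i)-g(y_k)|\le1. \tag{3.1}$$

Let $[e^-,e^+,x_1,x_2]$ be a red parent of $z$. Its sons containing $z$ form a *fan*. Let $r_i^\pm$ be the midpoint of $[e^\pm,x_i]$, and let $c$ be the midpoint of $[x_1,x_2]$. The fan contains the two corner sons
$$C^\pm=[z,e^\pm,r_1^\pm,r_2^\pm].$$
If the diagonal is $[z,c]$, the fan has six members, the other four being
$$B^\pm=[z,c,r_1^\pm,r_2^\pm],\qquad B_i=[z,c,r_i^+,r_i^-]\quad(i=1,2).$$
Here $B^\pm$ shares faces with $C^\pm$, $B_1$ and $B_2$. Otherwise we may number $x_1,x_2$ so that the diagonal is $[r_1^+,r_2^-]$. The fan then has four members, the other two being
$$B^+=[z,r_1^+,r_2^+,r_2^-],\qquad B^-=[z,r_1^-,r_2^-,r_1^+].$$
Consecutive members of $C^-,B^-,B^+,C^+$ share a face.

Put $p^\pm=g(e^\pm)$, and label the endpoints so that $p:=p^-\le p^+$. These numbers are the same for all fans at $z$. Let $m$ be the smallest level of a cell containing $z$.

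**Lemma 3.6.** *Every noninitial vertex is of exactly one of the following types. The last column defines a number $\ell(z)$.*

| Type | Condition | Range of levels of cells at $z$ | Top of the range can occur only in | $\ell(z)$ |
|---|---|---|---|---|
| I | $m=p$ | $p,\dots,p+2$ | $C^+$, $B^+$ | $p$ |
| II | $m<p=p^+$ | $p-2,\dots,p+1$ | $B^\pm$, $B_1$, $B_2$ | $p-1$ |
| III | $m+1=p=p^+-1$ | $p-1,\dots,p+2$ | $B^+$ in a fan of six | $p-\frac12$ |

*Proof.* If $z$ has a green parent, then $p=p^+=b$ and that parent is a cell of level $p-1$. In a fan, (3.1) shows that $g$ changes by at most one from $e^\pm$ to $r_i^\pm$ and from $r_i^+$ to $r_i^-$. The same holds from $r_i^\pm$ to $c$ when $[z,c]$ is an edge. Thus all values of $g$ in the fan, except possibly $g(e^-)$, are at least $p^+-2$. Also
$$L(C^\pm_z)\le p^\pm,\qquad L(B^+_z)\le\min\{p^++1,\,p+2\},$$
and $L(\sigma_z)\le p+1$ for every member $\sigma$ containing some $r_i^-$.

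It follows that $m\le p$, and that $m<p$ implies $m\ge p^+-2$. This gives the three types and the lower ends of the ranges. The upper bounds above give the remaining entries. ∎

### 3.2. Nodal weights

For a node $z$ of a cell $\tau$, define the *weight*
$$W_\tau(z)=4^{\ell(z)-L(\tau)+1}\quad\text{if $z$ is noninitial},\qquad W_\tau(z)=4\quad\text{if $z$ is initial}.$$
By Lemma 3.6, every weight is a power of two between $1/8$ and $16$. A green vertex born at level $b$ has type II and $\ell=b-1$. Hence the midpoints of the bisected edges of a cell have weight $4$. In a cell of level zero, all weights are $4$.

Now let $\tau$ be a cell of level $j\ge1$ with father $F$. A corner of $\tau$ is *new* if it is an edge midpoint of $F$, and *old* otherwise. Corner sons have one old corner, and octahedral sons have none. A corner of $F$ is *active* if the son of $F$ at that corner is red. We abbreviate $W=W_\tau$.

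**Lemma 3.7.** *Let $y$ be a new corner of $\tau$, and let $o$ be the old corner if there is one.*

*(a) If $y$ is green, then $W(y)=1$. Otherwise $W(y)\in\{4,8,16\}$.*

*(b) The edge of $F$ with midpoint $y$ has no active endpoint if $W(y)=1$, at least one if $W(y)=8$, and two if $W(y)=16$.*

*(c) If $[o,y]$ is bisected, then $W(y)\ge4$. Otherwise $W(y)\in\{1,4\}$.*

*(d) If $W(o)\ge8$, then $W(y)\ne1$.*

*(e) If $W(o)=1/8$, then $\tau$ is an element and $W(y)=1$.*

*Proof.* If $y$ is green, then $\ell(y)=j-1$. The halves of its edge are not bisected, so neither endpoint is active. If $y$ is not green, then $m(y)=j$, and $\ell(y)-j\in\{0,\frac12,1\}$ by Lemma 3.6. The value $\frac12$ requires $p^+=j+2$, and the value $1$ requires $p^-=p^+=j+2$. By (3.1), $C^\pm$ is red when $p^\pm=j+2$. This proves (a) and (b).

The segment $[o,y]$ is half of the edge on which $y$ was born. If it is bisected, $y$ is not green. If it is not, then $\ell(y)\le p(y)=j$. This proves (c).

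In (d) and (e), $o$ is noninitial. A green parent of $y$ is a cell of level $j-1$ containing $o$. Its existence implies $\ell(o)\le m(o)+1\le j$, that is, $W(o)\le4$. This proves (d).

If $W(o)=1/8$, then $o$ has type III and $j=p(o)+2$. Thus $\tau=B_o^+$ in a fan of six, and the cells at $o$ in $C^+,B_1,B_2$ have lower level. Lemma 3.5 applies to all three faces of $\tau$ at $o$. These faces contain all edges of $\tau$, and (e) follows. ∎

## 4. Positivity of the weighted mass matrix

Let $K$ be an element of a cell $\tau$, with vertex weights $W_0,\dots,W_3$. For nodal values $u_0,\dots,u_3$, define
$$q_K(u)=\sum_iW_iu_i^2+\Big(\sum_iW_iu_i\Big)\Big(\sum_iu_i\Big),\qquad q_\tau=\sum_{K\subset\tau}\frac{|K|}{|\tau|}\,q_K .$$
If $u$ and $v$ are affine with nodal values $u_i$ and $W_iu_i$, then $\int_Kuv=|K|\,q_K(u)/20$.

**Lemma 4.1.** *Put $\omega_i=W_i/W_0$ for $i=1,2,3$. The form $q_K(u)+DW_0u_0^2$ is positive definite in each of the following cases:*

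*(a) $D=0$ and $\max W_i\le4\min W_i$;*

*(b) $D=-0.1$, and either all $\omega_i\in[2,8]$ or all $\omega_i\in[\frac18,\frac12]$;*

*(c) $D=1.39$ and all $\omega_i\in\{4,16\}$;*

*(d) $D=0.27$ and all $\omega_i\in\{4,16\}$, with at most one equal to $16$.*

*Proof.* Let $t=1/(1+D)$, $\xi_0=(W_0/t)^{1/2}u_0$ and $\xi_i=W_i^{1/2}u_i$. The form equals $|\xi|^2+(\mathbf a\cdot\xi)(\mathbf b\cdot\xi)$, where
$$\mathbf a=(t^{1/2},\omega_1^{1/2},\omega_2^{1/2},\omega_3^{1/2}),\qquad \mathbf b=(t^{1/2},\omega_1^{-1/2},\omega_2^{-1/2},\omega_3^{-1/2}).$$
Its smallest eigenvalue is $1+\frac12(\mathbf a\cdot\mathbf b-|\mathbf a||\mathbf b|)$. With $\Sigma=\sum\omega_i$ and $\Sigma'=\sum\omega_i^{-1}$, it is therefore positive definite exactly when
$$(t+\Sigma)(t+\Sigma')<(t+5)^2. \tag{4.1}$$

For $D=0$, this reads $\sum W_i\sum W_i^{-1}<36$. In (a), scale the weights into $[1,4]$. Then $W_i+4/W_i\le5$, so the product is at most $25$.

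In general, (4.1) is equivalent to $\Sigma+\Sigma'-10<(1+D)(25-\Sigma\Sigma')$. The left side of (4.1) is convex in $(\log\omega_i)$ and is unchanged when all $\omega_i$ are inverted. For (b) it thus suffices to take $\omega_i\in\{2,8\}$. Cases (b)–(d) follow from this table. ∎

| $\omega$ | 2,2,2 | 2,2,8 | 2,8,8 | 8,8,8 | 4,4,4 | 4,4,16 | 4,16,16 | 16,16,16 |
|---|---|---|---|---|---|---|---|---|
| $\Sigma+\Sigma'-10$ | −2.5 | 3.125 | 8.75 | 14.375 | 2.75 | 14.5625 | 26.375 | 38.1875 |
| $25-\Sigma\Sigma'$ | 16 | 11.5 | 11.5 | 16 | 16 | 11.5 | 11.5 | 16 |

### 4.1. Compensation within a fan

Let $z$ be noninitial. A cell $\tau$ is a *debtor at $z$* if $W_\tau(z)=1/4$. This happens exactly when $z$ has type I or II and $L(\tau)$ is the top of the range in Lemma 3.6. The vertex $z$ is then the old corner of $\tau$.

Two cells $\sigma_z,\sigma'_z$ are *adjacent* if $\sigma,\sigma'$ belong to the same fan and share a face. A cell which is not a debtor at $z$, but is adjacent to one, is a *creditor at $z$*. A debtor adjacent to a creditor is *exposed*. Lemma 3.5 gives two facts:

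- A creditor at $z$ has $W_\tau(z)=1$, and it has a quadrisected face with corner $z$.
- An exposed debtor has a face $[z,y_1,y_2]$ without bisected edges, and $W_\tau(y_1)=W_\tau(y_2)=1$.

Define
$$\rho(z,\tau)=\begin{cases}7/24&\text{if $\tau$ is a creditor at $z$},\\-5/6&\text{if $\tau$ is an exposed debtor at $z$},\\-3/2&\text{if $\tau$ is any other debtor at $z$},\\0&\text{otherwise, and for initial $z$}.\end{cases}$$

**Lemma 4.2.** *For every vertex $z$, we have $\sum_{\tau\ni z}|\tau|\,\rho(z,\tau)\ge0$.*

*Proof.* We sum over one fan at a time. Its debtors have a common volume $V$. Each creditor has volume $8V$ and contributes $\frac73V$.

The fan is connected through faces, and $C^-_z$ is never a debtor. So if there is a debtor, there are a creditor and an exposed debtor. Since $\frac73=\frac56+\frac32$, the sum is nonnegative when there are at most two debtors.

If there are at least three, then $z$ has type II and the fan has six members. Any three of $B^\pm,B_1,B_2$ together contain $c$ and all $r_i^\pm$. By (3.1), all four contain debtors. Then $C_z^\pm$ are creditors and $B_z^\pm$ are exposed, so the sum is $2(\frac73-\frac56-\frac32)V=0$. ∎

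### 4.2. The estimate on a cell

**Lemma 4.3.** *There is an absolute constant $\varepsilon>0$ such that, for every cell $\tau$ and all values $u_z$ at its nodes,*
$$q_\tau(u)-\sum_z\rho(z,\tau)W_\tau(z)u_z^2\ \ge\ \varepsilon\sum_zu_z^2 . \tag{4.2}$$

*Proof.* The patterns, weights and values of $\rho$ range over fixed finite sets. Only finitely many forms occur on the left, so it suffices to prove that each is positive definite. Level zero is covered by Lemma 4.1(a). Let $\tau$ have positive level and father $F$.

*Step 1: single elements.* Call $\tau$ *exceptional* if it is an octahedral son $[z,c,r,r']$ with
$$W(z)=16,\qquad W(c)=1,\qquad W(r),W(r')\in\{4,8\},$$
and with $[z,r]$ and $[z,r']$ bisected. We claim that $q_K$ is positive definite if $\tau$ is not exceptional and the element $K\subset\tau$ has no vertex of weight $1/4$.

Suppose first that $K$ contains the old corner $o$. Its other weights are $1$ or $4$, by Lemma 3.7(c). If $W(o)\ge1$, then Lemma 4.1(a) applies, using Lemma 3.7(d) when $W(o)\ge8$. If $W(o)\in\{\frac12,\frac18\}$, then Lemma 4.1(b) applies, using Lemma 3.7(e) when $W(o)=\frac18$.

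Otherwise the weights of $K$ lie in $\{1,4,8,16\}$. Lemma 4.1(a) applies unless $K$ contains new corners $c,z$ with $W(c)=1$ and $W(z)\ge8$. By Lemma 3.7(b), $F$ then has one or two active corners. Note that the midpoints of two edges of $F$ meeting at an active corner are joined by a bisected edge, so they cannot both lie in $K$.

If there is one active corner, it follows that $W(z)=8$ and that the other weights of $K$ are $1$ or $4$. Lemma 4.1(b) applies with $W_0=W(z)$.

If there are two, then $c$ is the only node of weight $1$. Lemma 4.1(b) applies with $W_0=W(c)$, unless $K$ has a vertex of weight $16$. Such a vertex is the midpoint between the active corners, opposite to $c$. The other two corners of $\tau$ then lie on edges with exactly one active endpoint, and $\tau$ is exceptional. This proves the claim.

The claim gives (4.2) for every cell which is not exceptional, a debtor or a creditor.

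*Step 2: exceptional cells.* By Assumption 3.2, all bisected edges lie in $[z,r,r']$. Thus $\tau$ is not a creditor, since its only node of weight $1$ is $c$. It is not a debtor, since it has no old corner.

All elements of $\tau$ contain $c$. The element $K_0$ containing $z$ has volume $|\tau|/4$ and weights $(1,4,4,16)$. In the other elements, the weights away from $c$ are $4$ or $8$. Hence
$$q_\tau=\tfrac14\big(q_{K_0}+0.3\,u_c^2\big)+\sum_{K\ne K_0}\frac{|K|}{|\tau|}\big(q_K-0.1\,u_c^2\big)$$
is positive definite by Lemma 4.1(b) and (d).

*Step 3: debtors which are not creditors.* Here $W(o)=1/4$. Step 1 covers the elements not containing $o$. The other elements satisfy the hypothesis of Lemma 4.1(c), by Lemma 3.7(c). Since $1.39<3/2$, this proves (4.2) if $\tau$ is not exposed.

If $\tau$ is exposed, consider the element with face $[o,y_1,y_2]$. Its fourth vertex is the remaining corner of $\tau$ or the midpoint of an edge at that corner. Its volume is therefore at least $|\tau|/2$, and Lemma 4.1(d) applies to it. Now (4.2) follows from $\frac12(0.27+1.39)<\frac56$.

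*Step 4: the weights of a creditor.* Let $[x_1,x_2,x_3]$ be the quadrisected face, numbered so that $\tau$ is a creditor at $x_1$. Let $x_0$ be the opposite corner. Put $A=W(x_0)$ and $Y_i=W(x_i)$, so that $Y_1=1$. We show that
$$A\in\{\tfrac14,\tfrac12,2\}\text{ and all }Y_i\in\{1,4\},\qquad\text{or}\qquad A\in\{1,4\}\text{ and all }Y_i\in\{1,4,8,16\}. \tag{4.3}$$

The edges at $x_0$ are not bisected. If $x_0$ is old, (4.3) follows from Lemma 3.7(c)–(e). If the old corner lies in the quadrisected face, Lemma 3.7(c) gives $A\in\{1,4\}$ and shows that the two new corners of that face have weight at least $4$. The old corner is then $x_1$, and (4.3) holds.

It remains to consider an octahedral son $\tau$. Then $x_1$ is new, and the quadrisected face is shared with a red son of $F$ containing $x_1$. By Lemma 3.7(b), this red son is octahedral, so the face contains the diagonal of $F$. If $A\ge8$, then $x_0$ belongs to a red corner son of $F$. Every corner son contains one endpoint of the diagonal, so an edge of $\tau$ at $x_0$ would be bisected. Hence $A\in\{1,4\}$, and (4.3) is proved.

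Every face of $\tau$ has a bisected edge, so $\tau$ is not an exposed debtor. Thus $\rho(x_0,\tau)=-3/2$ if $A=1/4$. Also $\rho(x_i,\tau)\le7/24$ if $i\ge1$ and $Y_i=1$. All other values of $\rho$ vanish.

*Step 5: the form on a creditor.* Let $a$ and $u_i$ be the values at $x_0$ and $x_i$. Let $n_i$ be the value at the edge midpoint opposite $x_i$ in the quadrisected face. Put $N=n_1+n_2+n_3$ and $t_i=N-n_i$. Adding the four element forms gives
$$4q_\tau=8Aa^2+3(A+4)aN+16\sum_i n_i^2+8N^2+\sum_i\big[2Y_iu_i^2+(A+Y_i)au_i+(Y_i+4)u_it_i\big].$$
We have $\sum t_i=2N$ and
$$16\sum n_i^2+8N^2-10\sum t_i^2=6\sum n_i^2-2N^2\ge0 .$$
Therefore
$$4q_\tau\ge\sum_{i=1}^3\Big[\tfrac83Aa^2+2Y_iu_i^2+(A+Y_i)au_i+10t_i^2+t_i\big(\tfrac32(A+4)a+(Y_i+4)u_i\big)\Big].$$
We subtract the terms containing $\rho$ and complete the square in $t_i$. Four times the left side of (4.2) is then at least
$$\sum_{i=1}^3\Big[10\Big(t_i+\tfrac3{40}(A+4)a+\tfrac1{20}(Y_i+4)u_i\Big)^2+\alpha(A)a^2+\beta(A,Y_i)au_i+\delta(Y_i)u_i^2\Big],$$
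where
$$\alpha(A)=\tfrac83A-\tfrac9{160}(A+4)^2+\tfrac12\mathbf 1_{\{A=1/4\}},$$
$$\beta(A,Y)=A+Y-\tfrac3{40}(A+4)(Y+4),$$
$$\delta(Y)=2Y-\tfrac1{40}(Y+4)^2-\tfrac76\mathbf 1_{\{Y=1\}}.$$
For $Y=1,4,8,16$ we get $\delta=\frac5{24},\frac{32}5,\frac{62}5,22$. For all pairs allowed by (4.3), the table lists $\alpha$ rounded down and, in the last four columns, $\beta^2/(4\delta)$ rounded up.

| $A$ | $\alpha$ | $Y=1$ | $Y=4$ | $Y=8$ | $Y=16$ |
|---|---|---|---|---|---|
| 1/4 | 0.150 | 0.142 | 0.113 | | |
| 1/2 | 0.194 | 0.043 | 0.127 | | |
| 1 | 1.260 | 0.019 | 0.157 | 0.409 | 1.026 |
| 2 | 3.308 | 0.675 | 0.225 | | |
| 4 | 7.066 | 4.800 | 0.400 | 0.465 | 0.728 |

In every case $\alpha>\beta^2/(4\delta)$, so the $i$th summand is positive definite in $(a,u_i,t_i)$. Since the $t_i$ determine the $n_i$, the proof is complete. ∎

## 5. $H^1$-stable $L_2$-projection

We first project onto functions that vanish at the initial vertices, and then restore these vertices by a correction of bounded rank.

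**Lemma 5.1.** *For all $f\in L_2(\Omega)$, we have $\|h^{-1}Q_Jf\|\lesssim\|h^{-1}f\|$.*

*Proof.* Let $\mathcal S'\subset\mathcal S_J$ consist of the functions vanishing at all initial vertices, and let $Q'$ be the $L_2$-projection onto $\mathcal S'$. Put $u=Q'f$, and define $v\in\mathcal S'$ by $v(z)=4^{\ell(z)}u(z)$ at noninitial vertices. Lemmas 4.3 and 4.2 give
$$20(u,v)=\sum_\tau4^{L(\tau)-1}|\tau|\,q_\tau(u)\ge\sum_{z\text{ noninitial}}4^{\ell(z)}u(z)^2\sum_{\tau\ni z}|\tau|\rho(z,\tau)+\frac\varepsilon4\|h^{-1}u\|^2\ge\frac\varepsilon4\|h^{-1}u\|^2 .$$
The weights are at most $16$, so $\|hv\|\lesssim\|h^{-1}u\|$. Since $(u,v)=(f,v)$, we obtain $\|h^{-1}Q'f\|\lesssim\|h^{-1}f\|$. By self-adjointness, also $\|hQ'f\|\lesssim\|hf\|$.

Let $\phi_1,\dots,\phi_n\in\mathcal S_J$ be the nodal basis functions at the interior initial vertices, normalized in $L_2$. Let $h_i$ be a value of $h$ on the support of $\phi_i$, and put $\psi_i=(I-Q')\phi_i$. The bounds for $Q'$ give
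$$\|h^{\pm1}\psi_i\|\lesssim h_i^{\pm1}. \tag{5.1}$$
The $\psi_i$ form a basis of the orthogonal complement of $\mathcal S'$ in $\mathcal S_J$. With $G_{ik}=(\psi_i,\psi_k)$,
$$Q_Jf=Q'f+\sum_{i,k}(G^{-1})_{ik}(f,\psi_k)\psi_i. \tag{5.2}$$

In the normalized nodal basis, $\sum a_i\psi_i$ has coefficient $a_i$ at $\phi_i$. The mass matrix is bounded below by half its diagonal, so $G\ge\frac12I$. Hence the similar matrix $(h_i^{-1}G_{ik}h_k)$ has determinant at least $2^{-n}$. Its entries are bounded by (5.1). Since $n$ depends only on $\mathcal T_0$, Cramer's rule gives
$$h_i^{-1}|(G^{-1})_{ik}|\,h_k\lesssim1 .$$
Insert this, (5.1) and $|(f,\psi_k)|\lesssim h_k\|h^{-1}f\|$ into (5.2). ∎

**Theorem 5.2.** *Under Assumptions 3.1–3.4, we have $\|Q_Ju\|_1\lesssim\|u\|_1$ for all $u\in H_0^1(\Omega)$.*

*Proof.* We use the standard reduction to a weighted estimate [6, 9]. The Scott–Zhang interpolant [19] $w\in\mathcal S_J$ of $u$ satisfies $\|w\|_1+\|h^{-1}(u-w)\|\lesssim\|u\|_1$. By the elementwise inverse inequality and Lemma 5.1,
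$$\|Q_Ju\|_1\lesssim\|w\|_1+\|h^{-1}Q_J(u-w)\|\lesssim\|u\|_1 .\qquad∎$$

## 6. Establishing the BPX norm equivalence

Let $\tilde{\mathcal N}_0$ be the set of interior initial vertices. For $j\ge1$, let $\tilde{\mathcal N}_j$ consist of those endpoints and midpoints of edges in $\mathcal E_{j-1}$ that lie in the interior of $\Omega$. These are the vertices whose nodal basis function $\phi_z^{(j)}\in\mathcal S_j$ is new or has changed. Let $\tilde{\mathcal S}_j$ be the span of these functions.

The next lemma is essentially known and contains (1.1). For completeness we include a proof by the $K$-functional method of Bornemann and Yserentant [5].

**Lemma 6.1.** *(a) For all $u_j\in\mathcal S_j$, we have $\|\sum_ju_j\|_1^2\lesssim\sum_j4^j\|u_j\|^2$.*

*(b) Every $u\in\mathcal S_J$ satisfies $|u|_{1,J}\lesssim\|u\|_1$. It has a decomposition $u=\sum_ju_j$ with $u_j\in\tilde{\mathcal S}_j$ and $\sum_j4^j\|u_j\|^2\lesssim\|u\|_1^2$.*

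*Proof.* (a) All tetrahedra of $\mathcal T_j$ have diameter $\gtrsim2^{-j}$. For $i\le j$, integration by parts and inverse estimates give
$$|(\nabla u_i,\nabla u_j)|\le\sum_{K\in\mathcal T_i}\|\nabla u_i\|_{L_2(\partial K)}\|u_j\|_{L_2(\partial K)}\lesssim2^{-(j-i)/2}\,2^i\|u_i\|\,2^j\|u_j\|.$$
Sum over $i$ and $j$ and use the Poincaré inequality.

(b) Set $\mathcal T_{J+1}=\mathcal T_J$. For each interior vertex $z$ of $\mathcal T_j$, choose $K\in\mathcal T_{j+1}$ containing $z$. Let $(\Pi_ju)(z)$ be the value at $z$ of the best affine approximation of $u$ in $L_2(K)$. This defines a locally $L_2$-bounded projection $\Pi_j$ onto $\mathcal S_j$.

Let $u\in\mathcal S_J$. If no regular tetrahedron of level $j\ge1$ contains $z$, all tetrahedra of $\mathcal T_j$ at $z$ are elements, and $(\Pi_ju)(z)=u(z)$. So $u-\Pi_ju$ is supported on tetrahedra of $\mathcal T_j$ that touch a regular tetrahedron of level $j$. These tetrahedra and their neighbors have diameter $\eqsim2^{-j}$. Comparison with the nodal interpolant of any $w\in H_0^2(\Omega)$ yields
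$$\|u-\Pi_ju\|\lesssim\|u-w\|+4^{-j}\|w\|_{H^2}.$$
On a bounded Lipschitz domain, $(L_2,H_0^2)_{1/2,2}=H_0^1$ with equivalent norms [10]. Taking the infimum over $w$ and summing, we get
$$\sum_j4^j\|u-\Pi_ju\|^2\lesssim\|u\|_1^2 .$$

The first assertion follows from $\|(Q_j-Q_{j-1})u\|\le\|u-\Pi_{j-1}u\|$, where $\Pi_{-1}=0$. For the second, take $u_j=(\Pi_j-\Pi_{j-1})u$. An interior vertex $z\notin\tilde{\mathcal N}_j$ of $\mathcal T_j$ is a vertex of $\mathcal T_{j-1}$ and lies in no regular tetrahedron of level $j$. Both projections reproduce $u(z)$ there, so $u_j\in\tilde{\mathcal S}_j$. ∎

*Proof of Theorem 2.1.* Let $\ell^2_s$ be the space of sequences $(f_0,\dots,f_J)$ in $L_2(\Omega)$ with squared norm $\sum_j4^{js}\|f_j\|^2$. Define
$$Tu=\big((Q_j-Q_{j-1})u\big)_{j=0}^J,\qquad R(f_j)=\sum_{j=0}^J(Q_j-Q_{j-1})f_j .$$
These operators are adjoint to each other, and $RT=Q_J$ and $TQ_J=T$.

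Both $T:\mathcal H^s\to\ell_s^2$ and $R:\ell_s^2\to\mathcal H^s$ are uniformly bounded for $s=0$, by orthogonality. For $s=1$, the bound for $R$ follows from Lemma 6.1(a). The bound for $T$ follows from Lemma 6.1(b) and Theorem 5.2. Interpolation gives both bounds for $0\le s\le1$, and taking adjoints gives them for $-1\le s\le0$. Thus
$$\|Q_Ju\|_s\lesssim|u|_{s,J}\lesssim\|u\|_s .$$
In particular, $\|u-Q_Ju\|_s\lesssim\inf_{v\in\mathcal S_J}\|u-v\|_s\le\|u\|_s$. The triangle inequality now gives (2.1). ∎

The local BPX operator considered in [1, 4] is
$$Xf=\sum_{j=0}^J2^j\sum_{z\in\tilde{\mathcal N}_j}(f,\phi_z^{(j)})\,\phi_z^{(j)}.$$

**Corollary 6.2.** *Under Assumptions 3.1–3.4, we have $(Xf,f)\eqsim\|f\|_{H^{-1}(\Omega)}^2$ for all $f\in\mathcal S_J$. The left side can be computed at a cost proportional to the number of vertices of $\mathcal T_J$.*

*Proof.* For $z\in\tilde{\mathcal N}_j$ we have $\|\phi_z^{(j)}\|^2\eqsim8^{-j}$. By finite overlap and Theorem 2.1,
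$$(Xf,f)\lesssim\sum_j4^{-j}\|Q_jf\|^2\le\tfrac43|f|_{-1,J}^2\lesssim\|f\|_{-1}^2 .$$
For $w\in H_0^1(\Omega)$, decompose $Q_Jw=\sum_ju_j$ as in Lemma 6.1(b). The Cauchy–Schwarz inequality and Theorem 5.2 give
$$(f,w)=\sum_j\sum_{z\in\tilde{\mathcal N}_j}u_j(z)(f,\phi_z^{(j)})\lesssim(Xf,f)^{1/2}\Big(\sum_j4^j\|u_j\|^2\Big)^{1/2}\lesssim(Xf,f)^{1/2}\|w\|_1 .$$
Finally, the moments $(f,\phi_z^{(J)})$ require one multiplication by the mass matrix. Evaluating the terms of level $j$ and passing to level $j-1$ takes $O(\#\mathcal E_{j-1})$ operations, and each bisected edge creates one vertex. ∎

## 7. The grading of BEK meshes

Following [15, 16], a family of meshes has *grading* $\gamma$ if each mesh carries a piecewise constant function, uniformly equivalent to the element diameter, whose values on touching elements differ by a factor of at most $\gamma$. For 2D red-green refinement, grading $4$ was obtained in [18].

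**Theorem 7.1.** *The meshes generated under Assumptions 3.1–3.4 from a fixed $\mathcal T_0$, with a fixed shape regularity bound, have grading $4$. There is such a family, with $\mathcal T_0$ a single tetrahedron, which has no grading $\gamma<4$.*

*Proof.* The cases in Steps 1–3 of Lemma 4.3, together with Lemma 3.7(c), show that the weights on an element differ by a factor of at most $16$. So $\ell$ differs by at most $2$ between noninitial vertices of an element. Also $|\ell(z)-L(\tau)|\le5/2$ for every noninitial node $z$ of a cell $\tau$.

Join elements $K,K'$ by a shortest chain of touching elements, with $n(K,K')$ steps. Choose a common vertex at each step. These vertices are distinct, so the number of initial ones is bounded in terms of $\mathcal T_0$. At each initial vertex the level changes by a bounded amount. Hence $h|_K\lesssim4^{n(K,K')}h|_{K'}$. Carstensen's regularization [9],
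$$\tilde h|_K=\min_{K'}4^{n(K,K')}h|_{K'},$$
is therefore equivalent to $h$ and has grading $4$.

For the lower bound, let $\overline\Omega=\{x:x_i\ge0,\ x_1+x_2+x_3\le1\}$. Cut it by all planes on which one of
$$x_1,\quad x_2,\quad x_3,\quad x_1+x_2,\quad x_2+x_3,\quad x_1+x_2+x_3$$
is a multiple of $2^{-j}$. This gives the Freudenthal mesh $\mathcal U_j$, and $\mathcal U_{j+1}$ is a uniform red refinement of $\mathcal U_j$. Put $a_k=(1-4^{-k})/3$ and $P_0=P_1=\overline\Omega$. For $k\ge1$, put
$$P_{2k}=\{x\in\overline\Omega:\ x_1,x_3\le4^{-k},\ x_2\ge a_{k-1},\ x_1+x_2+x_3\ge a_k\},$$
$$P_{2k+1}=\{x\in\overline\Omega:\ x_1,x_3\le\tfrac124^{-k},\ x_1+x_2\ge a_k,\ x_2+x_3\ge a_k\}.$$
Each $P_j$ is a convex union of tetrahedra of $\mathcal U_j$. Let $\mathcal E_j$ consist of the edges of $\mathcal U_j$ lying in $P_j$.

The displayed inequalities defining $P_{2k}$ hold strictly on $P_{2k+1}$, except at $(0,a_k,0)$. Those defining $P_{2k+1}$ hold strictly on $P_{2k+2}$, except at $(0,a_k,4^{-k-1})$ and $(4^{-k-1},a_k,0)$. At these points they still hold weakly. By induction, every tetrahedron with an edge in $\mathcal E_{j+1}$ lies in $P_j$ and is regular of level $j+1$.

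By convexity, an edge lies in $P_j$ exactly when both endpoints do. So a tetrahedron has in $\mathcal E_j$ no edge, one edge, the edges of one face, or all edges. The resulting closures are conforming and have finitely many shapes. Thus Assumptions 3.1–3.4 hold.

The segment from $(0,a_{k-1},0)$ to $(0,a_k,0)$ is an edge of $\mathcal U_{2k}$ of length $4^{-k}$. It lies in $P_{2k-1}$ but not in $P_{2k}$, so it is an edge of $\mathcal T_J$ whenever $J\ge2k$. Consecutive segments touch. Letting $J\to\infty$ excludes every $\gamma<4$. ∎

**Remark 7.2.** The example also rules out positive definiteness of every $q_K$, whatever nodal weights equivalent to $h^{-2}$ are chosen. Suppose two weights of an element have ratio $\kappa\ge1$. By the Cauchy–Schwarz inequality, (4.1) with $D=0$ forces $\kappa^{1/2}+\kappa^{-1/2}+2<6$. This would give grading $2+\sqrt3<4$. Reflection in the planes $x_1=0$ and $x_3=0$ moves the chain of edges into the interior, so boundary conditions do not remove the obstruction.

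**Remark 7.3.** By [15], the $L_2$-projection onto Lagrange elements of degree $k$ on shape regular tetrahedral meshes is $H^1$-stable if the grading satisfies
$$\gamma<\frac{\sqrt{2k+3}+\sqrt k}{\sqrt{2k+3}-\sqrt k}.$$
The right side exceeds $4$ exactly when $k\ge4$. Theorem 7.1 therefore gives $H^1$-stability on BEK meshes for these degrees as well.

## 8. Conclusion

For linear elements on shape regular BEK hierarchies, we extended the BPX norm equivalence of [1] to the range $-1\le s\le1$ and to functions outside the finite element space. The main step was the stability of the $L_2$-projection on all of $H_0^1(\Omega)$. It holds for every initial mesh, although the grading can reach $4$. The proof balances indefinite element forms against green neighbors within the same parent.

We have not treated the range $|s|>1$, and $H^1$-stability on BEK meshes remains open for degrees $2$ and $3$. Our constants also depend on the number of initial vertices, through the last step of Lemma 5.1 and the chain argument in Theorem 7.1.
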